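# Which Communication Graphs Permit Decentralized Learning in Cooperative Linear-Quadratic Systems?

Claude

*Autonomous unpublished manuscript*

## Abstract

Asghari, Ouyang and Nayyar (2020) studied agents that control dynamically decoupled linear systems under a common quadratic cost. They obtained $\tilde O(\sqrt T)$ regret when every unknown system broadcasts its state to all agents. We determine how far this communication pattern can be generalized for stable systems. Every directed communication graph splits into *clusters*, held together by the links along which information can be relayed through a plant. If each unknown system has a directed path to all members of every cluster that its agent observes, then $\tilde O(\sqrt T)$ regret against the best linear policy is achievable. For every other graph and set of unknown systems, one unknown sign forces $\Omega(T)$ regret. In particular, adding a link between two known systems can make learning impossible. On transitive graphs and oriented triangle-free graphs, the same criterion decides whether regret against the optimal nonlinear policy can be sublinear. It does not do so on all graphs: in a six-agent example based on network coding, the best linear policy can be learned and the optimal policy cannot.

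## 1 Introduction

In vehicle formations and robot teams, each agent controls its own system, observes a few others, and contributes to a shared objective. When some dynamics are unknown, the agents face a Multi-Agent Reinforcement Learning (MARL) problem with no central learner. An agent may then need a parameter about which it never receives information. Whether this happens depends on who observes whom.

Asghari et al. (2020) posed this question for linear-quadratic (LQ) systems. Their Theorem 3 gives $\tilde O(\sqrt T)$ regret if unknown systems are observed by everyone and known systems only by their own agents. Their Theorem 1 and Lemma 3 give a linear lower bound if some agent does not observe an unknown system. That bound uses a noiseless system with a pole $a$ that tends to $1$ as $T$ grows. For fixed $a$, doing nothing has regret at most $1/(1-a^2)$ in their example. It therefore leaves open which graphs obstruct learning on a fixed compact family of stable systems.

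We answer this question with a combinatorial *cluster condition*. Our results are the following.

1. Whenever the condition fails, there are two fixed models on one of which any policy has linear regret, even against linear policies (Theorem 1).
2. Whenever it holds, $\tilde O(\sqrt T)$ regret against linear policies is achievable (Theorem 2). A stronger *block condition*, equivalent to it on several classes of graphs, gives sublinear regret against all policies (Theorem 3 and Corollary 1).
3. The cluster condition alone does not suffice against all policies (Theorem 4).

The main obstacle to the lower bounds is that a general graph has a nonclassical information structure, for which optimal policies are not known. We construct an instance in which all signaling is weak, and show that every near-optimal policy is close to one explicit linear policy. The gains of that policy carry the unknown sign across an entire cluster.

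**Related work.** Single-agent LQ learning has regret of order $\sqrt T$ up to logarithms (Abbasi-Yadkori and Szepesvári, 2011; Simchowitz and Foster, 2020). Ye et al. (2022) attain this rate for partially nested information, and for other patterns against a particular linear controller. Their model estimate is computed from the global trajectory. In Farokhi and Johansson (2015), every adaptive controller observes the full state. These works do not address agents that are cut off from the data.

For known models, partial nestedness (Ho and Chu, 1972) and quadratic invariance (Rotkowitz and Lall, 2006) exclude the signaling effects found by Witsenhausen (1968). Our signaling links mark where these conditions fail. On transitive graphs, the optimal cost splits by noise source (Shah and Parrilo, 2013; Lamperski and Lessard, 2015; Kashyap and Lessard, 2019). Section 3 extends this splitting and the auxiliary problem of Asghari et al.

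Several tools are borrowed. Communication through the plant is studied by Park and Sahai (2013) and Chen and Gündüz (2026), and learning from short messages by Han et al. (2026). We use optimism as in Abbasi-Yadkori and Szepesvári. Theorem 4 adapts the XOR idea of Ahlswede et al. (2000), and the averaging over thresholds in Appendix F follows the proof of Gehring's lemma (1973).

**Notation.** Superscripts index agents, and variables with negative time indices are zero. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. For random vectors, $\|X\|^2=\mathbb E|X|^2$ and $\|u\|_\tau^2=\sum_{t<\tau}\|u_t\|^2$.

## 2 Problem Formulation

There are $N$ agents, and agent $n$ controls
$$x^n_{t+1}=A^nx^n_t+B^nu^n_t+w^n_t,\qquad x^n_0=0,$$
where the $w^n_t$ are independent $\mathcal N(0,I)$ vectors. Let $\phi_t=(x_t,u_t)$ stack all states and actions. The cost is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$, with known $Q\succeq0$ and $R\succ0$.

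A known directed graph $G$ describes communication. A link $a\to j$ means that agent $j$ observes $x^a_t$, and $a\to a$ always holds. Let $\mathrm{Out}(a)=\{j:a\to j\}$, $\mathrm{In}(j)=\{a:a\to j\}$ and $\mathrm{Out}(C)=\bigcup_{a\in C}\mathrm{Out}(a)$. We say that $a$ *reaches* $j$ if there is a directed path from $a$ to $j$.

A policy chooses $u^j_t$ as a measurable function of $h^j_t=(\omega,x^{\mathrm{In}(j)}_{0:t})$. Here $\omega$ is a shared random seed independent of the noise, as allowed by Assumption 2 of Asghari et al.

### 2.1 The optimal multi-agent LQ problem

Let $\theta^n=[A^n,B^n]$ and $\theta=(\theta^1,\dots,\theta^N)$. Define
$$J(\theta)=\inf_\pi\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E^\pi_\theta c_t .$$
Let $J^{\rm lin}(\theta)\ge J(\theta)$ be the infimum over *linear policies*, meaning time-invariant policies $u^j_t=\sum_{s\ge0}\sum_{a\to j}F^{ja}_sx^a_{t-s}$.

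### 2.2 The learning problem

Let $U$ be the set of unknown systems. An *instance* consists of $Q$, $R$ and a known set $\Theta=\prod_n\Theta^n$ containing the true parameter $\theta_*$, where $\Theta^n$ is a singleton for $n\notin U$.

**Assumption 1.** Each $\Theta^n$ is compact, and each of its elements has $A^n$ stable and $B^n\ne0$.

All our instances satisfy this assumption. A learning policy may depend on the instance and on $T$, but not on $\theta_*$. Its regret is
$$\mathrm{Reg}(T)=\sum_{t<T}\mathbb Ec_t-TJ(\theta_*).$$
Replacing $J$ by $J^{\rm lin}$ defines $\mathrm{Reg}^{\rm lin}(T)\le\mathrm{Reg}(T)$. Unless stated otherwise, constants in $O(\cdot)$ depend only on the instance.

## 3 Clusters and Auxiliary LQ Problems

Call $a\to j$ a *signaling link* if $\mathrm{Out}(j)\not\subseteq\mathrm{Out}(a)$. Agent $j$ can then use its own state to describe $x^a$ to an agent that does not observe it.

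The *clusters* are the connected components of the graph of signaling links, with directions ignored. The *blocks* are the strongly connected components of $G$ after the reverse of every signaling link has been added. Each block is a union of clusters.

**Cluster condition.** For every cluster $C$, each $k\in U\cap\mathrm{Out}(C)$ reaches every member of $C$.

The **block condition** is the same statement for blocks. It implies the cluster condition.

**Lemma 1.** *Let $C$ be a union of clusters. If a path from $a\in C$ to $l$ has no interior vertex in $C$, then $a\to l$. Under any policy, $u^l_t$ is a function of $\omega$, the noises outside $C$, and $x^{C\cap\mathrm{In}(l)}_{0:t}$.*

*Proof.* A link leaving $C$ is not signaling, so the first interior vertex can be skipped. Repeating this gives $a\to l$. For the second claim, recursively substitute the dynamics and policies of the agents outside $C$. By the first claim, every state of $C$ that appears is observed by $l$. ∎

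For a union of clusters $C$, the *auxiliary problem* $\mathcal P_C$ has the original dynamics and cost, with three changes:

- noises outside $C$ are zero;
- agent $l$ observes only a seed and $x^{C\cap\mathrm{In}(l)}$;
- agents outside $\mathrm{Out}(C)$ take action zero.

Let $J_C(\theta)$ be its optimal average cost, defined with $\liminf$. Call a partition into unions of clusters *good* if, for each part $C$, every $k\in U\cap\mathrm{Out}(C)$ lies in $C$ and reaches all of $C$.

**Lemma 2.** *Under the cluster condition a good partition exists, and under the block condition the blocks form one. Given a good partition and a learning policy for each $\mathcal P_C$, there is a learning policy for the original problem whose expected cost at each time is the sum of theirs.*

**Lemma 3.** *$J(\theta)\ge\sum_CJ_C(\theta)$, where the sum is over the blocks.*

## 4 Main Results

### 4.1 The cluster condition fails

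**Theorem 1.** *Suppose $(G,U)$ violates the cluster condition. Then there is an instance with $|\Theta|=2$, and there are constants $\nu>0$ and $T_0$, such that every policy satisfies*
$$\max_{\theta_*\in\Theta}\mathrm{Reg}^{\rm lin}(T)\ge\nu T\qquad\text{for all }T\ge T_0 .$$
*The instance has $Q\succ0$ and controllable three-dimensional systems with scalar actions. Its two models differ only in the sign of one matrix $A^k$.*

**Remark 1.** Learnability is not monotone in the graph. Take $N=4$ and $U=\{1\}$, and apply Theorem 1 and the results below.

| Links | Cluster of agent 1 | Worst-case $\mathrm{Reg}(T)$ |
|---|---|---|
| $1\to3,\ 2\to3$ | $\{1\}$ | $\tilde O(\sqrt T)$ |
| add $3\to4$ | $\{1,2,3\}$ | $\Omega(T)$ |
| also add $2\to4$ | $\{1,3\}$ | $o(T)$ |

Neither added link touches the unknown system. In the second graph, agents 1 and 2 share a relay. The best action of agent 2 then depends on $\theta^1$, which it cannot learn.

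### 4.2 The cluster condition holds

Fix a good partition, $L=\lceil\sqrt T\rceil$, and a bound $\Gamma\in[\log T,T]$. Call a policy *bounded* if $|u^n_t|\le\Gamma$ always. Let $V_s(\theta)$ be the infimum of the expected $s$-step cost of bounded policies in $\mathcal P_C$. To *restart* a policy at time $t$ is to apply it to the states $x_{t+s}-A^sx_t$, $s\ge0$, where $A^s$ is the $s$-th power of $A=\mathrm{diag}(A^1,\dots,A^N)$.

The agents run the following learner for each part and combine the learners by Lemma 2.

> **Algorithm 1 (learner for $\mathcal P_C$).** Repeat the following episode.
>
> 1. Each $k\in U\cap C$ computes the Gram matrix of its vectors $(\phi^k_t,x^k_{t+1})$ from earlier control phases. It rounds the entries to integers and sends them to $\mathrm{Out}(C)$ by pulses relayed through the plants.
> 2. From these messages, every agent computes the same approximation $\tilde\ell$ of the loss $\ell(\theta)=\sum_{k,t}|x^k_{t+1}-\theta^k\phi^k_t|^2$. It sets $\hat\Theta=\{\theta\in\Theta:\tilde\ell(\theta)\le\min_\Theta\tilde\ell+\kappa_0\log T\}$.
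> 3. By a rule fixed in advance, the agents select $\hat\theta\in\hat\Theta$ and a deterministic bounded policy whose expected $L$-step cost under $\hat\theta$ is at most $\inf_{\hat\Theta}V_L+1$.
> 4. *Control phase.* They restart this policy, using $\hat A$ in place of $A$, and run it for $L$ steps.

**Lemma 4.** *For a large enough constant $\kappa_0$, the expected $T$-step cost of Algorithm 1 is at most $\frac TLV_L(\theta_*)+O(\Gamma^2\sqrt T\log^2T)$.*

**Theorem 2.** *If $(G,U)$ satisfies the cluster condition, every instance has a policy with $\sup_{\theta_*}\mathrm{Reg}^{\rm lin}(T)=O(\sqrt T\log^4T)$.*

Theorems 1 and 2 classify every pair $(G,U)$ for the linear benchmark.

### 4.3 Extension to the optimal nonlinear policy

**Theorem 3.** *If $(G,U)$ satisfies the block condition, every instance has a constant $\alpha>0$ and a policy with $\sup_{\theta_*}\mathrm{Reg}(T)=O(T^{1-\alpha})$.*

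**Corollary 1.** *Suppose $G$ is transitive, or is an orientation of a triangle-free graph. Then $\mathrm{Reg}(T)=o(T)$ is achievable on all instances if and only if the cluster condition holds. For transitive $G$, the condition says that $a\to k\in U$ implies $k\to a$, and it gives $\mathrm{Reg}(T)=\tilde O(\sqrt T)$.*

The transitive case includes the broadcast pattern of Asghari et al. It also includes the graph with no communication, so under Assumption 1 their linear lower bound does not persist.

**Theorem 4.** *Let $N=6$ and $U=\{1\}$, with links*
$$1\to3,4,6,\qquad2\to3,4,5,\qquad3\to5,\qquad4\to6 .$$
*The cluster condition holds. Nevertheless, on some instance with $|\Theta|=2$, we have $\inf_\pi\max_{\theta_*}\mathrm{Reg}(T)=\Omega(T)$.*

Here the clusters $\{1,3\}$ and $\{2,4\}$ do not interact under linear policies. A nonlinear policy can send the product of two sources, which serves both clusters with one signal.

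## 5 Key Steps in the Proof of Theorem 1

Since the condition fails, there are $k\in U$ and agents $v,i$ in one cluster such that $v\to k$ and $k$ does not reach $i$. In particular, $N\ge2$. In this section and Appendix B, $O(\cdot)$ depends only on $N$, while $O_\epsilon(\cdot)$ may also depend on a parameter $\epsilon\in(0,1/2]$.

### Step 1: Constructing an instance with weak signaling

System $n$ has state $(y^n,z^n,q^n)$, noise $(\xi^n,\zeta^n,\eta^n)$, and dynamics
$$y^n_{t+1}=\epsilon u^n_t+\xi^n_t,\qquad z^n_{t+1}=b_ny^n_t+\zeta^n_t,\qquad q^n_{t+1}=b_nz^n_t+\eta^n_t .$$
Here $b_n=1$ for $n\ne k$, and $b_k=b\in\{1,-1\}$ is unknown. Let $M_{la}=1$ if $a\not\to l$, and $M_{la}=0$ otherwise. With $\Lambda=3N^2$, the cost is
$$c=\epsilon^{-2}\big(\Lambda|x|^2-2y^\top Mq-2\epsilon z^kq^v\big)+\Lambda|u|^2-(\mathbf 1^\top u)^2 .$$
It is positive definite because $|M|\le N$.

The action $u_t$ adds $\epsilon^2\|u_t\|^2$ to each of $\|y_{t+1}\|^2$, $\|z_{t+2}\|^2$ and $\|q_{t+3}\|^2$. Also, $\mathbb E[z^k_{t+2}q^v_{t+2}]=b\epsilon\,\mathbb E[u^k_ty^v_t]$. If $a\not\to l$, then $u^l_t$ is independent of $\zeta^a_{t-1}$, so $\mathbb E[y^l_{t+1}q^a_{t+1}]=\epsilon\,\mathbb E[u^l_ty^a_{t-1}]$. Hence, with $J_0=6N\Lambda/\epsilon^2$,
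$$\sum_{t<\tau}\mathbb Ec_t=\tau J_0+\Phi+O_\epsilon\Big(1+\sum_{t=\tau-3}^{\tau-1}\|u_t\|^2\Big),\tag{1}$$
where $\Phi=\Phi_1-2\Phi_2$ and
$$\Phi_1=\sum_{t<\tau}\mathbb E\big[4\Lambda|u_t|^2-(\mathbf 1^\top u_t)^2-2u_t^\top Mu_{t-2}-2bu^k_ty^v_t\big],\qquad\Phi_2=\frac1\epsilon\sum_{t<\tau}\mathbb E[u_t^\top M\xi_{t-2}].$$

### Step 2: Solving a limiting convex problem

For a square-summable sequence $K=(K_0,K_1,\dots)$ of $N\times N$ matrices, let $F=F_1-2F_2$, where
$$F_1(K)=\sum_r\big(4\Lambda|K_r|^2-|\mathbf 1^\top K_r|^2-2\langle K_{r+2},MK_r\rangle\big)-2(K_0)_{kv},\qquad F_2(K)=\langle M,K_0K_0\rangle .$$
Call $K$ *admissible* if $(K_r)_{ja}=0$ whenever $a\not\to j$. On admissible sequences,
$$F(K)=4\Lambda|K|^2-\langle K,\mathcal MK\rangle-2\langle e,K\rangle .$$
Here $e$ is the unit vector of the coordinate $(K_0)_{kv}$. The operator $\mathcal M$ is symmetric, has nonnegative entries, and has norm at most $5N<\Lambda$. From now on, $K$ denotes the admissible minimizer
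$$K=\sum_{m\ge0}(4\Lambda)^{-m-1}\mathcal M^me .$$
Since $\mathcal M^me$ vanishes at indices $r>2m$, we have $|K_r|\le2^{-r-1}$.

We claim that
$$\beta:=(K_0)_{ii}>0.\tag{2}$$
The term $|\mathbf 1^\top K_0|^2$ gives a positive entry of $\mathcal M$ between any two admissible coordinates in the same column of $K_0$. If $a\to j$ is signaling, choose $l$ with $j\to l$ and $a\not\to l$. Then $F_2$ contains $(K_0)_{lj}(K_0)_{ja}$, which joins column $j$ to column $a$. Since $v$ and $i$ share a cluster, a chain of positive entries joins $(k,v)$ to $(i,i)$. This proves (2). Note that $\beta$ does not depend on $\epsilon$.

### Step 3: Controlling all nonlinear policies

For any policy, put $g_t=b\sum_rK_ry_{t-r}$ and $\delta_t=u_t-g_t$.

**Lemma 5.** *For small enough $\epsilon$, every policy with $\|u\|_\tau<\infty$ satisfies*
$$\Phi\ge\tau F(K)+\|\delta\|_\tau^2-O(\epsilon\tau+1).$$
*The linear policy $u=g$ satisfies $\Phi\le\tau F(K)+O(\epsilon\tau+1)$.*

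Under $u=g$, the norms $\|u_t\|$ are bounded because $\epsilon\sum_r|K_r|\le1/2$. So (1) gives $J^{\rm lin}\le J_0+F(K)+O(\epsilon)$ for both signs.

### Step 4: Comparing the two signs

Run a learning policy under both signs with the same noise and seed. We may assume both total costs are $O_\epsilon(T)$. By averaging, there is a common $\tau\in[T-\sqrt T,T]$ at which the error in (1) is $O_\epsilon(\sqrt T)$. Costs are nonnegative, so for each sign
$$\mathrm{Reg}^{\rm lin}(T)\ge\|\delta^{(b)}\|_\tau^2-O(\epsilon T)-O_\epsilon(\sqrt T).$$

The agents that $k$ does not reach observe only each other. Their trajectories are therefore identical in the two runs. Thus $u^i_t$ is the same in both, while $g^i_t$ changes sign. Since $|\mathbb E[g^i_t\xi^i_{t-1}]|=\beta$ for $t\ge1$,
$$\|\delta^{(1)}\|_\tau^2+\|\delta^{(-1)}\|_\tau^2\ge2\|g^i\|_\tau^2\ge2\beta^2(\tau-1).$$
Fixing $\epsilon$ small enough proves Theorem 1 with $\nu=\beta^2/2$. ∎

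## 6 Conclusion

An unknown system need not be observed by every agent. Its information must be able to reach every member of the clusters that its agent observes. This criterion is exact for the linear benchmark on all graphs, and for the unrestricted benchmark on the graphs of Corollary 1.

For the unrestricted benchmark, we have not classified the graphs that satisfy the cluster condition but violate the block condition. Theorem 4 shows that some of them force linear regret. We also do not know whether Theorem 3 holds at the rate $\sqrt T$. Our upper bounds require stability, and Algorithm 1 is not claimed to be computationally efficient.

## References

- Y. Abbasi-Yadkori and C. Szepesvári (2011). Regret bounds for the adaptive control of linear quadratic systems. *COLT*.
- R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung (2000). Network information flow. *IEEE Trans. Inf. Theory*.
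- S. M. Asghari, Y. Ouyang and A. Nayyar (2020). Regret bounds for decentralized learning in cooperative multi-agent dynamical systems. arXiv:2001.10122.
- G. Chen and D. Gündüz (2026). The control plant as a communication channel: implicit communication for decentralized LQG control. arXiv:2605.01903.
- F. Farokhi and K. H. Johansson (2015). Adaptive control design under structured model information limitation. *Systems & Control Letters* 75.
- F. W. Gehring (1973). The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Math.*
- B. Han, V. Kostina and B. Hassibi (2026). Quantized online LQR. arXiv:2604.11930.
- Y.-C. Ho and K.-C. Chu (1972). Team decision theory and information structures in optimal control problems, Part I. *IEEE Trans. Autom. Control*.
- M. Kashyap and L. Lessard (2019). Explicit agent-level optimal cooperative controllers for dynamically decoupled systems with output feedback. arXiv:1906.09297.
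- A. Lamperski and L. Lessard (2015). Optimal decentralized state-feedback control with sparsity and delays. *Automatica* 58.
- S. Y. Park and A. Sahai (2013). Network coding meets decentralized control. arXiv:1308.5045.
- M. Rotkowitz and S. Lall (2006). A characterization of convex problems in decentralized control. *IEEE Trans. Autom. Control*.
- P. Shah and P. A. Parrilo (2013). $\mathcal H_2$-optimal decentralized control over posets. *IEEE Trans. Autom. Control*.
- M. Simchowitz and D. Foster (2020). Naive exploration is optimal for online LQR. *ICML*.
- H. S. Witsenhausen (1968). A counterexample in stochastic optimum control. *SIAM J. Control*.
- L. Ye, M. Chi, R. Liao and V. Gupta (2022). Learning decentralized linear quadratic regulators with $\sqrt T$ regret. arXiv:2210.08886.

# Appendix

**Outline.** Appendix A contains an information inequality. Appendices B and C complete the lower bounds. Appendix D treats the auxiliary problems, and Appendices E and F prove the upper bounds.

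## A Preliminaries

**Lemma 6.** *Let $P$ and $P_0$ be laws of $(X,H)$, with $X$ real. Suppose that under $P_0$, given $H$, the variable $X$ is Gaussian with mean $\mu(H)$ and variance at most one. Then*
$$\mathbb E_P\big|\mathbb E_P[X\mid H]-\mu(H)\big|^2\le2\,\mathrm{KL}(P\|P_0).$$

*Proof.* We use the variational inequality
$$\mathbb E_Pf\le\mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}e^f.\tag{3}$$
Apply it conditionally on $H$ to $f=\lambda(X-\mu)$, with $\lambda=\mathbb E_P[X\mid H]-\mu$. The conditional divergence is then at least $\lambda^2/2$. Average over $H$ and use the chain rule. ∎

We also use the following consequence of the chain rule. If the conditional means of two processes with standard Gaussian innovations differ by $d_t$, their divergence is $\frac12\sum_t\mathbb E_P|d_t|^2$. Passing to a function of the trajectory cannot increase it.

## B Proof of Lemma 5

Let $\bar g_t=b\sum_rK_r\xi_{t-1-r}$. Then $\|\bar g\|_\tau\le\sqrt\tau$ and $\|g-\bar g\|_\tau\le\epsilon\|u\|_\tau$, so $\|u\|_\tau\le2(\sqrt\tau+\|\delta\|_\tau)$. Write $\approx$ for equality up to
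$$O\big(\epsilon\tau+\epsilon\|\delta\|_\tau^2+1+\|\delta\|_\tau\big).$$
Define $D_r=b\sum_{t<\tau}\mathbb E[\delta_t\xi_{t-1-r}^\top]$. Let $dF[D]$ be the derivative of $F$ at $K$ in the direction $D$, and likewise for $F_1$ and $F_2$.

### Step 1: Expanding $\Phi_1$

Replace $u_t$ by $\bar g_t+\delta_t$ and $y_t$ by $\xi_{t-1}$, which is allowed under $\approx$. Expanding gives
$$\Phi_1\approx\tau F_1(K)+dF_1[D]+\mathcal Q,\tag{4}$$
where
$$\mathcal Q=\sum_{t<\tau}\mathbb E\big[4\Lambda|\delta_t|^2-(\mathbf 1^\top\delta_t)^2-2\delta_t^\top M\delta_{t-2}\big]\ge(4\Lambda-3N)\|\delta\|_\tau^2 .$$
The ends of the time interval contribute $O(1+\|\delta\|_\tau)$, because $K_r$ decays geometrically.

### Step 2: Expanding $\Phi_2$

Fix $a\not\to l$ and $t\ge2$, and put $X=\xi^a_{t-2}$. For $j\to l$, the states $x^j_{0:t-1}$ are independent of $X$. Therefore
$$\epsilon^{-1}\mathbb E[g^l_tX]=b\sum_j(K_0)_{lj}\mathbb E[u^j_{t-1}X]=\big(K_0K_0+bK_0\,\mathbb E[\delta_{t-1}\xi_{t-2}^\top]\big)_{la}.\tag{5}$$

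To treat $\delta^l_t$, let $Z$ consist of the seed, all noises up to time $t-2$ except $X$, and $(\zeta_{t-1},\eta_{t-1})$. Let $I=\mathrm{In}(l)$ and $H=(Z,y^I_t)$. Then $h^l_t$, and hence $\delta^l_t$, is a function of $H$. Moreover,
$$y^I_t=\epsilon\big(pX+f(Z)+\delta^I_{t-1}\big)+\xi^I_{t-1}$$
for some function $f$, where $p_j=b(K_0)_{ja}$ and $|p|\le1$.

Let $P_0$ be the law of $(X,H)$ with $\delta^I_{t-1}$ deleted from this equation. Under $P_0$, given $H$, the variable $X$ is Gaussian with variance at most one and mean
$$\mu=\frac{\epsilon\,p^\top(y^I_t-\epsilon f(Z))}{1+\epsilon^2|p|^2}.$$
The divergence of the true law from $P_0$ is at most $\epsilon^2\|\delta_{t-1}\|^2/2$. Lemma 6 gives $\|\mathbb E[X\mid H]-\mu\|\le\epsilon\|\delta_{t-1}\|$. Substituting for $y^I_t$ gives $\|\mu/\epsilon-p^\top\xi^I_{t-1}\|\le2\epsilon+\|\delta_{t-1}\|$. Since $\delta^l_t$ is independent of $\xi^j_{t-1}$ for $j\notin I$,
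$$\Big|\epsilon^{-1}\mathbb E[\delta^l_tX]-\big(b\,\mathbb E[\delta_t\xi_{t-1}^\top]K_0\big)_{la}\Big|\le2\|\delta_t\|\big(\|\delta_{t-1}\|+\epsilon\big).\tag{6}$$
Summing (5) and (6) over $t$, $l$ and $a$ yields
$$\Phi_2\approx\tau F_2(K)+dF_2[D]+\mathcal R,\qquad|\mathcal R|\le2N^2\|\delta\|_\tau^2.\tag{7}$$

### Step 3: Removing the first-order term

The derivative $dF$ vanishes on admissible directions. It remains to bound $(D_r)_{la}$ for $a\not\to l$.

Compare the policy with one in which all agents stop acting from time $t-r$ on. Under the latter, $\xi^a_{t-1-r}$ is independent of $h^l_t$. Lemma 6 gives
$$\big\|\mathbb E[\xi^a_{t-1-r}\mid h^l_t]\big\|^2\le\epsilon^2\sum_{s=t-r}^{t-1}\|u_s\|^2 .$$
By Cauchy–Schwarz, $|(D_r)_{la}|\le\epsilon\sqrt r\,\|\delta\|_\tau\|u\|_\tau$. The coefficient of $D_r$ in $dF[D]$ is $O(2^{-r})$, so $dF[D]\approx0$.

Now (4) and (7) give $\Phi\approx\tau F(K)+\mathcal Q-2\mathcal R$, with $\mathcal Q-2\mathcal R\ge(8N^2-3N)\|\delta\|_\tau^2$. For small $\epsilon$, this absorbs the errors involving $\delta$ and proves the first claim. Setting $\delta=0$ proves the second. ∎

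## C Proof of Theorem 4

The only signaling links are $1\to3$ and $2\to4$. Agent 1 observes only the cluster $\{1,3\}$ and reaches both its members, so the cluster condition holds.

### Step 1: The instance

Systems 3 to 6 are scalar, with $x^n_{t+1}=u^n_t+w^n_t$. Systems $n=1,2$ have four-dimensional states, with
$$(y,z,q,p)^n_{t+1}=(0,\ y^n_t,\ b_nz^n_t,\ u^n_t)+w^n_t .$$
Here $b_2=1$, and $b_1=b\in\{0,1\}$ is unknown. The cost is
$$c=(x^5-\tfrac32q^1)^2+(x^6-\tfrac32q^2)^2+|u|^2+(u^3-u^4)^2-u^2u^6 .$$
Let $J_0(b)$ be the average cost of doing nothing. Put $\rho_5=\sum_{t<\tau}\mathbb E[u^5_ty^1_{t-1}]$ and $\rho_6=\sum_{t<\tau}\mathbb E[u^6_ty^2_{t-1}]$. As in (1), the expected $\tau$-step cost is $\tau J_0(b)+\Phi+O(1+\|u_{\tau-1}\|^2)$, where now
$$\Phi=\Psi+\|u^2\|_\tau^2-\sum_{t<\tau}\mathbb E[u^2_tu^6_t],$$
$$\Psi=\|u^1\|_\tau^2+\|u^3\|_\tau^2+\|u^4\|_\tau^2+\|u^3-u^4\|_\tau^2+2\|u^5\|_\tau^2+2\|u^6\|_\tau^2-3b\rho_5-3\rho_6 .$$

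### Step 2: Sending one source is not profitable

If $u^3_{t-1}$ is replaced by zero, then $h^5_t$ is independent of $y^1_{t-1}$. Lemma 6 therefore gives $|\rho_5|\le\|u^3\|_\tau\|u^5\|_\tau$. Likewise, $|\rho_6|\le\|u^4\|_\tau\|u^6\|_\tau$. The three terms of $\Psi$ containing $u^3$ or $u^4$ sum to at least $\frac32\max(\|u^3\|_\tau^2,\|u^4\|_\tau^2)$. Hence
$$\Phi\ge\tfrac12\|u^2\|_\tau^2\quad\text{if }b=0,\qquad\Psi\ge-3\rho_6\quad\text{if }b=1.\tag{8}$$

### Step 3: Sending the product is profitable

For $b=1$, use $u^1=u^2=0$ and
$$u^3_t=u^4_t=s\,y^1_ty^2_t,\qquad u^5_t=r\,y^2_{t-1}x^3_t,\qquad u^6_t=r\,y^1_{t-1}x^4_t .$$
Then $\Phi/\tau\to2s^2+4r^2(1+3s^2)-6rs$. This equals $-1/432$ at $s^2=1/54$ and $r=3s/4$. Thus $\Delta:=J_0(1)-J(1)\ge1/432$, where $J(b)$ is the optimal cost.

### Step 4: Agent 2 needs to know $b$

Suppose that along some sequence of horizons and policies, both regrets are at most $o(T)$. Choose $\tau$ as in Step 4 of Section 5. Since $J(0)\le J_0(0)$, (8) gives $\|u^2\|_\tau^2=o(T)$ under $b=0$. Agent 2 observes only itself, so this also holds under $b=1$.

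Under $b=1$ we have $\|u^6\|_\tau^2=O(T)$. Hence $\Psi=\Phi+o(T)\le-\Delta\tau+o(T)$. By (8), $\rho_6\ge\Delta\tau/3-o(T)$.

Now replace $u^2_t$ by $\frac{\rho_6}{2\tau}y^2_{t-1}$. Every agent that observes system 2 can recover its noise and simulate its former trajectory. All other actions can therefore be kept unchanged. The new policy has
$$\Phi'\le\Psi-\frac{\rho_6^2}{4\tau}\le-\Big(\Delta+\frac{\Delta^2}{36}\Big)\tau+o(T).$$
Restarting it every $\tau$ steps gives average cost $J_0(1)+\Phi'/\tau$. For large $T$ this is less than $J(1)$, a contradiction. ∎

## D Proofs of Lemmas 2 and 3

**Good partitions.** Assume the cluster condition. For $k\in U$, let $C_k$ be the union of the clusters $C$ with $k\in\mathrm{Out}(C)$. Then $k\in C_k$, and $k$ reaches all of $C_k$.

If $C_k$ and $C_{k'}$ share a cluster, then $k$ and $k'$ reach each other. By Lemma 1, no link leaves a set $\mathrm{Out}(C)$, so $C_k=C_{k'}$. The distinct sets $C_k$ and the remaining clusters therefore form a good partition.

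Under the block condition, each $k\in U\cap\mathrm{Out}(C)$ reaches, and is reached by, a member of the block $C$. So $k\in C$, and the blocks form a good partition.

**Combining the policies.** Give the auxiliary policies independent seeds. Replace each policy $\pi^C$ by $x\mapsto\sigma_C\pi^C(\sigma_Cx)$, where the $\sigma_C$ are independent uniform signs from the seed. Expected costs are unchanged, and the auxiliary trajectories $\phi^C$ become independent and centered. Their sum obeys the original dynamics, and its expected cost is the sum of their costs.

It remains to implement $u=\sum_Cu^C$. We show by induction on $t$ that agent $l$ knows $x^{a,C}_{0:t}$ for every part $C$ and every $a\in C\cap\mathrm{In}(l)$. It observes $x^a_{t+1}$, so it suffices to compute $x^{a,C'}_{t+1}$ for $C'\ne C$.

This state is zero unless $a\in\mathrm{Out}(C')$. In that case, goodness implies that $\theta^a$ is known. System $a$ is noiseless in $\mathcal P_{C'}$, and its actions there depend only on the seed and on $x^{a',C'}_{0:t}$ for $a'\in C'\cap\mathrm{In}(a)$. Lemma 1 gives $a'\to l$, so the induction hypothesis supplies these states. This proves Lemma 2. ∎

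**Proof of Lemma 3.** Order the blocks $C_1,C_2,\dots$ so that links between blocks go forward. Fix a policy with finite average cost. Let $\mathcal G_m$ be generated by $\omega$ and all noises of $C_1,\dots,C_m$, and put
$$\phi^{(m)}_t=\mathbb E[\phi_t\mid\mathcal G_m]-\mathbb E[\phi_t\mid\mathcal G_{m-1}].$$
By orthogonality, the expected costs of these processes sum to at most $\mathbb Ec_t$. Each $\phi^{(m)}$ obeys the dynamics of $\mathcal P_{C_m}$. We show that it comes from a policy for that problem, with $\mathcal G_{m-1}$ as the seed.

For $a\in C_m$, the state $x^a_t$ is $\mathcal G_m$-measurable. So it differs from $x^{a,(m)}_t$ by a function of the seed. By Lemma 1, integrating out the later noises expresses $u^{l,(m)}_t$ as a function of the seed and $x^{C_m\cap\mathrm{In}(l)}_{0:t}$. This function is zero if $l\notin\mathrm{Out}(C_m)$. Taking time averages proves the lemma. ∎

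## E Proof of Lemma 4

Take $T$ large. Let $\mathcal E$ be the event that $|w_t|\le\Gamma$ for all $t<2T$, so that $\mathbb P(\mathcal E^c)=O(T^{-2})$. Compactness gives uniform exponential stability, and all actions below are $O(\Gamma)$. Hence $c_t=O(\Gamma^2)$ on $\mathcal E$ and in each fixed $L^p$ norm. An event of probability $O(T^{-2})$ thus contributes $O(\Gamma^2)$ to the total expected cost.

### Step 1: Sending the messages

On $\mathcal E$, the noise contributes at most $\kappa_1\Gamma$ to each state, for some constant $\kappa_1$. Choose $\kappa_2$ so that every possible $B^j$ has a column of norm at least $5\kappa_1/\kappa_2$.

To send a bit, agent $j\in C$ goes through its input coordinates. For each, it idles for $O(1)$ steps, until its earlier actions contribute at most $\kappa_1\Gamma$. It then applies $\kappa_2\Gamma$ in that coordinate if the bit is 1, and zero otherwise. On $\mathcal E$, the bit is 1 exactly when one of the resulting states has norm above $2\kappa_1\Gamma$.

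By goodness and Lemma 1, each $k\in U\cap C$ reaches every agent in $\mathrm{Out}(C)$ through relays in $C$. On $\mathcal E$, messages have $O(\log T)$ bits; longer messages are truncated. Communication therefore takes $O(\log T)$ steps per episode and costs $O(\Gamma^2\sqrt T\log T)$ in total. We analyze $\lceil T/L\rceil$ episodes of the run in which all messages are decoded correctly. It agrees with the actual run on $\mathcal E$.

### Step 2: Bounding the prediction errors

For fixed $\theta$, let $d_t=(\theta_*-\theta)\phi_t$, with the parameters acting system by system. It is supported on $U\cap C$, and $\ell(\theta)-\ell(\theta_*)=\sum_t(|d_t|^2+2w_t^\top d_t)$. Sums here run over past control phases.

The process $\exp\sum_t(-\frac12w_t^\top d_t-\frac18|d_t|^2)$ is a martingale. Apply the maximal inequality to it at each point of a $T^{-4}$-net of $\Theta$. On $\mathcal E$, the sums are $O(T^3)$-Lipschitz in $\theta$. So, with probability $1-O(T^{-2})$, in every episode and for all $\theta$,
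$$\ell(\theta)-\ell(\theta_*)\ge\tfrac12\sum_t|d_t|^2-O(\log T).$$
Rounding gives $|\tilde\ell-\ell|=O(1)$. For large $\kappa_0$, it follows that $\theta_*\in\hat\Theta$ and that $\sum_t|(\theta_*-\hat\theta)\phi_t|^2=O(\log T)$.

Let $\Xi_m$ be the sum of $|(\theta_*-\hat\theta)\phi_t|^2$ over the $m$-th control phase itself. Let $\Sigma_m=I+\sum_t\phi_t\phi_t^\top$, summed over earlier control phases. Since
$$\Sigma_{m+1}-\Sigma_m\preceq\Big(\frac{\det\Sigma_{m+1}}{\det\Sigma_m}-1\Big)\Sigma_m,$$
we obtain $\min(1,\Xi_m)\le O(\log T)\log(\det\Sigma_{m+1}/\det\Sigma_m)$ on the same event. Telescoping gives
$$\sum_m\mathbb E\min(1,\Xi_m)=O(\log^2T).\tag{9}$$

### Step 3: Bounding the variance of the selected policy

Run the selected policy from zero under $\hat\theta$, and let $S=\sum_{t<L}c_t$. Then $\mathbb ES\le V_L(\hat\theta)+1$. Put
$$Y_t=\mathbb E\Big[\sum_{t\le s<L}c_s\,\Big|\,w_{0:t-1}\Big]-V_{L-t}(\hat\theta).$$
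Under a bounded policy, adding or removing the free response $\hat A^{s-t}x_t$ changes the conditional remaining cost by $O(\Gamma^2+|x_t|^2)$.

Fixing the past and removing this response gives a bounded policy started from zero. Hence $Y_t\ge-O(\Gamma^2+|x_t|^2)$. Conversely, restarting a near-optimal $(L-t)$-step policy at time $t$ cannot lower $\mathbb ES$ by more than one. Hence $\mathbb EY_t\le O(\Gamma^2)$. Together these give $\mathbb E|Y_t|=O(\Gamma^2)$.

Splitting on $\mathcal E$, and using Hölder's inequality on its complement,
$$\mathrm{Cov}\Big(c_t,\sum_{s>t}c_s\Big)=\mathbb E[(c_t-\mathbb Ec_t)Y_{t+1}]\le O(\Gamma^2)\,\mathbb E|Y_{t+1}|+O(L\Gamma^4/T)=O(\Gamma^4).$$
Therefore $\mathrm{Var}\,S=O(L\Gamma^4)$.

### Step 4: Changing the model

Condition on the past at the start of control phase $m$. The shifted states fed to the policy follow the dynamics $\hat\theta$, with the additional drift $d_t=(\theta_*-\hat\theta)\phi_t$. This drift acts only on systems that have noise. Let $S$ be the cost of the phase computed from the shifted states. Its unconditional mean differs from that of the true cost by $O(\Gamma^2)$.

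Let $\bar S=\min(S,\lambda)$, where $\lambda=\kappa_3L\Gamma^2$ is large enough that $\bar S=S$ on $\mathcal E$. Let $P_0$ be the law with no drift. Let $P_1$ be the law in which the drift is switched off just before $\sum_t|d_t|^2$ would exceed one. Both $\mathrm{KL}(P_1\|P_0)$ and the total variation distance from $P_1$ to the true law are at most $\mathbb E\min(1,\Xi_m)$.

Apply (3) to $(\bar S-\mathbb E_0\bar S)/\lambda$, using $e^x\le1+x+x^2$ for $|x|\le1$ and $\mathrm{Var}_0\bar S\le\mathrm{Var}_0S$. This gives
$$\mathbb E\bar S\le\mathbb E_0S+\frac{\mathrm{Var}_0S}\lambda+2\lambda\,\mathbb E\min(1,\Xi_m).$$
If $\theta_*\in\hat\Theta$, the first term is at most $V_L(\theta_*)+1$. The second is $O(\Gamma^2)$ by Step 3. Sum over the episodes, using (9) and $V_L=O(L\Gamma^2)$. ∎

## F Proofs of Theorems 2 and 3 and Corollary 1

### F.1 Proof of Theorem 2

Take $\Gamma=\log T$ and a linear policy with average cost at most $J^{\rm lin}(\theta_*)+1/T$. By Lemma 1, its response to the noises of a part $C$ alone is a trajectory of $\mathcal P_C$. These responses are independent and centered, so their average costs $\bar J_C$ sum to that of the policy.

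By time invariance, the covariance of each response increases with $t$. Its expected cost per step is thus at most $\bar J_C=O(1)$. Since $R\succ0$, its actions are Gaussian with $O(1)$ variance. Clipping them at $\Gamma$ changes an $L$-step run with probability $O(T^{-2})$. Hence $V_L(\theta_*)\le L\bar J_C+O(1)$. Lemmas 2 and 4 complete the proof. ∎

### F.2 Proof of Theorem 3

We show that for some $\gamma\in(0,1]$ and every block $C$,
$$V_L\le LJ_C+O(L\Gamma^{-\gamma}+\Gamma).\tag{10}$$
With $\Gamma=T^{1/8}$, Lemmas 2–4 then give the theorem with $\alpha=\gamma/8$.

Put $n=\lceil\Gamma\rceil$. A *window* is a run of $\mathcal P_C$ from zero whose noises and actions vanish from time $n$ on. Let $W$ be its cost summed over all time.

**Step 1: Finding a good window.** Take a policy and an arbitrarily long horizon on which its average cost is at most $J_C+1/n$. From its trajectory on $[t,t+n)$, subtract the conditional mean given $(\omega,w_{0:t-1})$. With these variables as the seed, this defines a window with
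$$\mathbb EW\le\sum_{s=t}^{t+n-1}\mathbb Ec_s+O(\|x_{t+n}\|^2).$$
Stability and $R\succ0$ make the time average of $\|x_t\|^2$ of order $O(1)$. Averaging over $t$ gives a window with $\mathbb EW\le nJ_C+O(1)$.

**Step 2: Bounding its actions.** Let $Z=\max_l\sum_t|u^l_t|^2$ and $E=\sum_t|w_t|^2$. Give each agent an energy budget $\lambda$, so that it stops acting when its next action would take $\sum_t|u^l_t|^2$ above $\lambda$. Let $W_\lambda$ be the resulting cost.

If $Z\le\lambda$, nothing changes. There are also constants $\kappa_4,\kappa_5>0$ such that $W\ge\kappa_4Z$ and, by stability, $W_\lambda\le\kappa_5(\lambda+E)$. Hence
$$W_\lambda-W\le(\kappa_5\lambda+\kappa_5E-\kappa_4Z)\,\mathbf 1\{Z>\lambda\}.$$
Let $\gamma=\min(1,\kappa_4/(2\kappa_5))$. Draw $\lambda\in[0,\Gamma^2]$ from the seed with density proportional to $\lambda^{\gamma-1}$. With $\bar Z=\min(Z,\Gamma^2)$, the right side has average over $\lambda$ equal to
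$$\Big(\frac{\bar Z}{\Gamma^2}\Big)^\gamma\Big(\frac{\gamma\kappa_5\bar Z}{1+\gamma}+\kappa_5E-\kappa_4Z\Big)\le\Big(\frac{\bar Z}{\Gamma^2}\Big)^\gamma\Big(\kappa_5E-\frac{\kappa_4Z}2\Big).$$
This is positive only if $Z=O(E)$, so it is at most $O(E^{1+\gamma}\Gamma^{-2\gamma})$. The expectation of this bound is $O(n\Gamma^{-\gamma})$. We have obtained a bounded window of expected cost at most $nJ_C+O(n\Gamma^{-\gamma})$.

**Step 3: Repeating the window.** Restart this policy every $n$ steps, with independent seeds and signs as in Appendix D. The trajectory is a sum of $\lceil L/n\rceil$ independent centered windows. Their expected costs add, which proves (10). ∎

### F.3 Proof of Corollary 1

Necessity follows from Theorem 1.

In an oriented triangle-free graph, a link $a\to j$ with $a\ne j$ is signaling unless $\mathrm{Out}(j)=\{j\}$. Links between clusters therefore end at sinks, which are singleton clusters. So blocks equal clusters, and Theorem 3 applies.

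In a transitive graph there are no signaling links, which gives the stated form of the condition. Members of a block $C$ are observed by the same agents. All agents that act in $\mathcal P_C$ thus have the same observations and can reconstruct the noiseless states. Hence $\mathcal P_C$ is a single-agent LQ problem, with a linear optimal policy.

For known $\theta$, combine these policies as in Appendix D. No signs are needed, since the trajectories are already centered. The result is a linear policy of cost $\sum_CJ_C$. Lemma 3 gives $J^{\rm lin}=J$, and Theorem 2 completes the proof. ∎
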